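\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Fcal}{\mathcal F}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Dual Factors in Linear Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Filipovic and Schneider. For returns with finite conditional second moments, a matrix is the regression loading matrix of some traded factors exactly when its columns lie in the image of the second moment matrix of returns, and these factors are unique. Call the dual of a random vector its product with the pseudoinverse of its own second moment matrix. The regression loadings of traded factors are the weights of the dual factors in the dual returns, and taking the dual twice changes nothing. The theorem, with its projection and rank statements, follows from these two facts at every rank. The characterization of the loadings that can be betas of traded factors with unpriced residual risk is a corollary.

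\vspace{2ex}
\noindent\textbf{Keywords:} conditional factor models; traded factors; regression loadings; moment-weighted factor portfolios; dual frame

\vspace{2ex}
\noindent\textbf{JEL classification:} G11, G12, C38
\end{abstract}

\section{Introduction}

A conditional linear factor model splits the excess returns $x$ of $n$ assets over a period $[t,t+1]$ into a common part and a residual,
\begin{equation}\label{eq:model}
x=\Phi f+\epsilon,
\end{equation}
with $m$ factors $f$ and an $n\times m$ loading matrix $\Phi$ known at $t$. In characteristics-based work the loadings come first, and the factors are portfolios $f=W^\top x$ chosen afterwards. The main theorem of \citet[Theorem~3.1]{FS} says when this choice can be made so that regressing $x$ on $f$ returns $\Phi$. The columns of $\Phi$ must lie in the image of $Q=\E_t[xx^\top]$, and then exactly one vector of traded factors works. Neither $Q$ nor $\Phi$ needs to have full rank. Our question concerns the reason: \emph{why do the loadings determine the factors, however singular the matrices are?}

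Our main contribution is a proof that answers this in one line. For a random vector $y$ with second moment matrix $Q_y$, let $y^*\coloneqq Q_y^+y$ be its dual, where $Q_y^+$ is the pseudoinverse. If $f=W^\top x$ has regression loadings $\Phi$, then
\[
f^*=\Phi^\top x^*.
\]
The right-hand side, which we call $g$, is known once the loadings are. Since $f^{**}=f$, the factors must be $g^*$. The theorem compares three conditions on the factors, and they turn out to be the equations $f^*=g$, $f=g^*$, and $Q_gf=g$. The implications between them can be read off in this form.

The paper also derives the characterization announced in the abstract of \citet{FS}. Under the law of one price, traded factors with betas $\Phi$ and unpriced residual risk exist exactly when $\Ima\Phi$ contains the risk premia and is contained in $\Ima Q$, and they are unique. We obtain this by applying the theorem twice, to the returns and to the centered returns.

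The results are those of \citet{FS}, and theirs is the only proof of the full theorem that we know. It changes coordinates with $Q^{1/2}$, inverts a nonlinear map between spaces of rectangular matrices, and then verifies the projection and rank statements from the resulting formula. The idea of using an involution is already in their argument. Ours needs no change of coordinates, no square root, no pseudoinverse of a rectangular matrix, and no such verification. Section~\ref{sec:comparison} compares the two. We import none of their lemmas, and the only tool is the diagonalization of a symmetric matrix. Their results on residual rank and their empirical analysis are outside our scope.

Section~\ref{sec:setting} sets up factor representations and duals. Section~\ref{sec:results} states the theorem and its two corollaries, Section~\ref{sec:comparison} relates the proof to the original one, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:prelim} lists the elementary facts we use. The complete proofs are in Appendix~\ref{app:proofs}.

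\paragraph{Related literature.}
We work in the conditional setting of \citet{HR}. The dual of a random vector is a classical object. Its components form the dual basis when those of $y$ are linearly independent, and the canonical dual frame of their span in general. That the dual of the dual is the original frame is standard, see \citet{DS} for the origin of frames and \citet{Chr} for a textbook account. We prove the few facts about duals that we need.

With invertible matrices, the passage between weights and loadings is classical as well. It underlies the regression component analysis of \citet{SS}, recalled in \citet[Equation~(4)]{BH}, and the transformation of backward into forward models in \citet{Haufe}. In asset pricing, the corresponding portfolios are the characteristic efficient portfolios of \citet{DMRS} and the GLS factors of \citet{KN}. The vector $g$ consists of portfolios with prescribed cross moments with the returns, like the mimicking portfolios of \citet{HKS}. What we add is the observation that duality turns each condition of the theorem into an equation between $f$ and $g$, at any rank.

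\section{Factor Representations and Their Duals}\label{sec:setting}

This section recalls the definitions of \citet{FS} and states the one lemma on which the proof rests.

\subsection{Notation}

We fix the period and omit time subscripts, except on the information set $\Fcal_t$ and on conditional moments. Every random vector $y$ is in $L^2_t$, meaning $\E_t[\|y\|^2]<\infty$. All dimensions and coefficient matrices are $\Fcal_t$-measurable, and all relations hold almost surely. The conditional mean, covariance matrix, and second moment matrix of $y$ are $\mu_y$, $\Sigma_y$, and $Q_y\coloneqq\E_t[yy^\top]$. For the returns we write $\mu$, $\Sigma$, and $Q$. The column space of a matrix $A$ is $\Ima A$.

\subsection{Traded factors and regression loadings}

Any pair $(\Phi,f)$ is a factor representation, with residuals defined by \eqref{eq:model}. The \emph{regression loadings} of the factors are
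\begin{equation}\label{eq:reg}
\Phi^f\coloneqq\E_t[xf^\top]\,Q_f^+.
\end{equation}
The factors are \emph{traded} if $f=W^\top x$ for an $n\times m$ weight matrix $W$. In that case
\begin{equation}\label{eq:traded}
\Phi^f=QWQ_f^+,\qquad Q_f=W^\top QW,
\end{equation}
and $\epsilon=(I-\Pi)x$ with the \emph{factor component operator} $\Pi\coloneqq\Phi W^\top$.

The \emph{support condition} on the loadings is
\begin{equation}\label{eq:support}
\Ima\Phi\subseteq\Ima Q.
\end{equation}
Under it, the semi-inner product $u^\top Q^+v$ is positive definite on $\Ima\Phi$. Each $v\in\R^n$ then has exactly one $u\in\Ima\Phi$ with $\Phi^\top Q^+(v-u)=0$, and $v\mapsto u$ is the \emph{$Q^+$-orthogonal projection} onto $\Ima\Phi$. As $\Pi$ takes values in $\Ima\Phi$, it is this projection exactly when
\begin{equation}\label{eq:normal}
\Phi^\top Q^+(I-\Pi)=0.
\end{equation}

\subsection{Dual vectors}

The \emph{dual} of $y\in L^2_t$ is $y^*\coloneqq Q_y^+y$. Each vector is dualized with its own second moments, so the operation is not linear. For a scalar with positive second moment it is $y\mapsto y/\E_t[y^2]$, the inversion in the unit sphere.

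\begin{lemma}[Duality]\label{lem:dual}
Let $y\in L^2_t$.
\begin{enumerate}
\item $Q_y\,y^*=y$, $\ Q_{y^*}=Q_y^+$, and $y^{**}=y$.
\item If $\Ima V\subseteq\Ima Q_y$ and $V^\top y=0$, then $V=0$.
\end{enumerate}
\end{lemma}

Part (i) gives $QQ^+x=x$, so the weight matrices $W$ and $QQ^+W$ produce the same factors. The normalization $\Ima W\subseteq\Ima Q$ therefore excludes no traded factors.

\section{Factor Representations with Given Loadings}\label{sec:results}

We first ask that $\Phi$ be the regression loadings of the factors, then add pricing, and finally pass from regression loadings to betas.

\subsection{The loadings are the weights of the dual factors}

The following is Theorem~3.1 of \citet{FS}, with all of its assertions.

\begin{theorem}[Existence and Uniqueness]\label{thm:main}
An $n\times m$ matrix $\Phi$ equals $\Phi^f$ for some traded factors $f$ if and only if it satisfies the support condition \eqref{eq:support}. Suppose it does, let $f=W^\top x$ with $\Ima W\subseteq\Ima Q$, and consider the conditions
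\begin{enumerate}
\item $\Phi^f=\Phi$,
\item $W^\top=(\Phi^\top Q^+\Phi)^+\Phi^\top Q^+$,
\item $\Pi=\Phi W^\top$ is the $Q^+$-orthogonal projection onto $\Ima\Phi$.
\end{enumerate}
Then \textup{(i)}$\Leftrightarrow$\textup{(ii)}$\Rightarrow$\textup{(iii)}, and \textup{(iii)}$\Rightarrow$\textup{(ii)} when $\rank\Phi=m$. The factors in \textup{(ii)}, called the \emph{moment-weighted factor portfolios}, satisfy
\begin{equation}\label{eq:rank}
\rank Q_f=\rank W=\rank\Phi,
\end{equation}
and $W^\top\Phi$ is the Euclidean orthogonal projection onto $\Ima Q_f$. For these factors, each of the following is equivalent to $\rank\Phi=m$: they are linearly independent in $L^2_t$, the matrix $Q_f$ is nonsingular, and $W^\top\Phi=I$.
\end{theorem}

The proof starts by substituting $x=Qx^*$ into the dual of $f=W^\top x$. By \eqref{eq:traded},
\begin{equation}\label{eq:key}
f^*=Q_f^+W^\top Q\,x^*=(\Phi^f)^\top x^*.
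\end{equation}
So the loadings combine the dual returns into the dual factors, just as the weights combine the returns into the factors. In terms of
\begin{equation}\label{eq:g}
g\coloneqq\Phi^\top x^*,
\end{equation}
the conditions of the theorem become
\begin{equation}\label{eq:dict}
\text{(i)}\iff f^*=g,\qquad
\text{(ii)}\iff f=g^*,\qquad
\text{(iii)}\iff Q_g f=g.
\end{equation}
The first two equations are duals of each other. The third is a linear system, of which the second is the pseudoinverse solution. The smallest example shows why the third is weaker when $\Phi$ has redundant columns.

\begin{example}[A Repeated Characteristic]
Let $n=1$, $Q=1$, and $\Phi=[1,1]$. Then $g=[x,x]^\top$ and $g^*=g/2$. The equation $Q_gf=g$ says only that $f_1+f_2=x$. The factors $[x,0]^\top$ solve it, but their regression loadings are $[1,0]$. Only the equal split $g^*$ has regression loadings $\Phi$.
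\end{example}

\subsection{Pricing adds one inclusion}

Residual risk is \emph{unpriced} if $\E_t[\epsilon]=0$, and a factor representation is \emph{coherent} if in addition $\Phi^f=\Phi$. The loading matrix is \emph{admissible} if
\begin{equation}\label{eq:adm}
\spn\{\mu\}\subseteq\Ima\Phi\subseteq\Ima Q.
\end{equation}
The next statement contains Corollary~3.3 of \citet{FS} and the characterization that follows it there.

\begin{corollary}[Admissibility]\label{cor:adm}
There exist factors $f$, traded or not, such that $(\Phi,f)$ is coherent if and only if $\Phi$ is admissible. In that case the moment-weighted factor portfolios are the unique traded factors with this property. For every portfolio $w^\top x$, the portfolio $w^\top\Phi f$ of these factors has the same conditional mean and no larger conditional variance.
\end{corollary}

The last sentence is why, for admissible loadings, these factors span the maximal conditional Sharpe ratio.

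\subsection{Betas are the centered case}

The \emph{betas} of the factors are $\beta^f\coloneqq\cov_t[x,f]\,\Sigma_f^+$, the slopes of the regression with an intercept. They are the regression loadings of $x-\mu$ on $f-\mu_f$, so Theorem~\ref{thm:main} applies to them as well. Following \citet{FS}, we refer to the condition $\mu\in\Ima\Sigma$ as the \emph{law of one price}.

\begin{corollary}[Loadings as Betas]\label{cor:beta}
Traded factors with $\beta^f=\Phi$ and unpriced residual risk exist if and only if $\Phi$ is admissible and the law of one price holds. They are then unique and equal to the moment-weighted factor portfolios.
\end{corollary}

\section{Relation to the Original Proof}\label{sec:comparison}

\citet{FS} prove the theorem in two stages, in their Appendices~E.5 and~E.6.

\emph{Existence and uniqueness.} The first stage is an auxiliary theorem on the map $W\mapsto QW(W^\top QW)^+$. The map is written as a composition of three: multiplication by $Q^{1/2}$, the involution $A\mapsto(A^+)^\top$, and multiplication by $Q^{1/2}$ again. Each is shown to be a bijection of a space of rectangular matrices, and the composition is inverted by repeating the construction for $Q^+$. Their involution is the dual written in the coordinates $w^\top x\mapsto Q^{1/2}w$. On the random vectors themselves it needs no coordinates, and this stage reduces to \eqref{eq:key} and $y^{**}=y$.

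\emph{Projection and ranks.} The second stage works from the closed form. It identifies the image of $\Phi^\top Q^+\Phi$, and checks that $\Pi$ is idempotent, has the right image, and is self-adjoint. For the converse it proves that such an operator is unique and cancels $\Phi$. It then computes $Q_f$ and determines the ranks through the injectivity of $(Q^+)^{1/2}$ on $\Ima Q$. None of these computations occurs here. The projection property is the identity $Q_gg^*=g$, and its converse is the invertibility of $Q_g$. The ranks agree because each of $\Phi$, $Q_f$, and $W$ is a product involving the next or its pseudoinverse.

\section{Conclusion}\label{sec:conclusion}

Prescribing the regression loadings of traded factors is the same as prescribing their dual. Under the support condition this dual is $\Phi^\top Q^+x$, and dualizing once more gives the moment-weighted factor portfolios. Singular matrices need no separate treatment, because a random vector takes its values in the image of its second moment matrix, where the pseudoinverse is an inverse.

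\appendix

\section{Preliminaries}\label{app:prelim}

We take pseudoinverses only of symmetric positive semidefinite matrices. For such a matrix $A$, one obtains $A^+$ by diagonalizing $A$ in an orthonormal basis and inverting the nonzero eigenvalues. Hence $A^+$ is symmetric positive semidefinite, and
\[
\Ima A^+=\Ima A,\qquad (A^+)^+=A,\qquad A^+AA^+=A^+.
\]
Moreover $AA^+=A^+A$ is the orthogonal projection onto $\Ima A$, and both $A$ and $A^+$ are positive definite on $\Ima A$.

Conditioning causes no difficulty. The pseudoinverse is measurable, being the limit of $(A^2+\delta I)^{-1}A$ as $\delta\downarrow0$. Matrices that are $\Fcal_t$-measurable preserve $L^2_t$ and factor out of $\E_t$, and $Q_y=0$ implies $y=0$. For random dimensions, the arguments apply on each of the countably many $\Fcal_t$-events on which $(n,m)$ is constant.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:dual}}

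The second moment matrix of $V^\top y$ is $V^\top Q_yV$. For $V=I-Q_yQ_y^+$ it is zero, so $y=Q_yy^*$. For $V=Q_y^+$ it is $Q_y^+$, so $Q_{y^*}=Q_y^+$ and $y^{**}=Q_yy^*=y$. In (ii) it is zero, which forces $V=0$ because $Q_y$ is positive definite on its image. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Necessity.} For any factors, traded or not, $x=Qx^*$ gives $\Phi^f=Q\,\E_t[x^*f^\top]Q_f^+$. Hence $\Ima\Phi^f\subseteq\Ima Q$.

\emph{The three conditions.} Assume \eqref{eq:support} and let $f=W^\top x$ with $\Ima W\subseteq\Ima Q$. By Lemma~\ref{lem:dual}(i), the vector $g=\Phi^\top x^*$ has $Q_g=\Phi^\top Q^+\Phi$. Identity \eqref{eq:key} and the definitions give
\begin{align*}
f^*-g&=(\Phi^f-\Phi)^\top x^*,\\
f-g^*&=(W^\top-Q_g^+\Phi^\top Q^+)\,x,\\
g-Q_gf&=(\Phi^\top Q^+-\Phi^\top Q^+\Phi W^\top)\,x.
\end{align*}
Conditions (i), (ii), and (iii) say, respectively, that the three coefficient matrices on the right vanish, the last by \eqref{eq:normal}. The rows of these matrices lie in $\Ima Q=\Ima Q_{x^*}$. By Lemma~\ref{lem:dual}(ii), each vanishes exactly when the corresponding left-hand side does. This proves \eqref{eq:dict}.

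By Lemma~\ref{lem:dual}(i), $f^*=g$ is equivalent to $f=g^*$, and $f=g^*$ implies $Q_gf=g$. If $\rank\Phi=m$, then $Q_g$ is invertible, since $Q^+$ is positive definite on $\Ima\Phi$, and $Q_gf=g$ implies $f=g^*$. The weight matrix in (ii) has its columns in $\Ima Q$, so (ii)$\Rightarrow$(i) also proves existence.

\emph{Ranks.} For the moment-weighted factor portfolios, (i), (ii), and \eqref{eq:traded} read
\[
\Phi=QWQ_f^+,\qquad Q_f=W^\top QW,\qquad W=Q^+\Phi Q_g^+.
\]
Thus $\rank\Phi\le\rank Q_f\le\rank W\le\rank\Phi$, which is \eqref{eq:rank}. The first two equations give $W^\top\Phi=Q_fQ_f^+$, the orthogonal projection onto $\Ima Q_f$. It equals $I$ exactly when $Q_f$ is nonsingular, that is, when $\rank\Phi=m$. Finally, a nonsingular $Q_f$ makes the factors linearly independent by Lemma~\ref{lem:dual}(ii), and independence forces $Q_fQ_f^+=I$ because $(I-Q_fQ_f^+)f=0$. \qed

\subsection{Proof of Corollary~\ref{cor:adm}}

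For any factors, $\Phi^f=\Phi$ implies \eqref{eq:support} by the necessity step above, and $\E_t[\epsilon]=0$ implies $\mu=\Phi\mu_f\in\Ima\Phi$. Conversely, let $\Phi$ be admissible. By Theorem~\ref{thm:main}, the moment-weighted factor portfolios are the only traded factors with $\Phi^f=\Phi$, and their operator $\Pi$ is a projection onto $\Ima\Phi$. Hence $\E_t[\epsilon]=(I-\Pi)\mu=0$.

For the last claim, $f=Q_fQ_f^+f$ and \eqref{eq:reg} give, for any factors,
\begin{equation}\label{eq:cross}
\E_t[xf^\top]=\Phi^fQ_f.
\end{equation}
So $\E_t[\epsilon f^\top]=0$ when $\Phi^f=\Phi$. Then $w^\top x=w^\top\Phi f+w^\top\epsilon$, where the second term has mean zero and is uncorrelated with the first. \qed

\subsection{Proof of Corollary~\ref{cor:beta}}

For any $y$, the identity $v^\top Q_yv=v^\top\Sigma_yv+(v^\top\mu_y)^2$ shows that $\ker Q_y=\ker\Sigma_y\cap\{\mu_y\}^\perp$, so $\Ima Q_y=\Ima\Sigma_y+\spn\{\mu_y\}$. Admissibility and the law of one price together are therefore equivalent to
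\begin{equation}\label{eq:admSigma}
\spn\{\mu\}\subseteq\Ima\Phi\subseteq\Ima\Sigma.
\end{equation}

\emph{Existence.} Apply Theorem~\ref{thm:main} to $x-\mu$, whose second moment matrix is $\Sigma$. Factors $f=W^\top x$ with $\beta^f=\Phi$ exist exactly when $\Ima\Phi\subseteq\Ima\Sigma$, and $W$ can then be chosen so that $\Pi$ is a projection onto $\Ima\Phi$. The condition $\E_t[\epsilon]=(I-\Pi)\mu=0$ implies $\mu\in\Ima\Phi$ for every $W$, and follows from it for this choice. Hence the required factors exist exactly under \eqref{eq:admSigma}.

\emph{Uniqueness.} Let $f$ be any such factors. Identity \eqref{eq:cross} for the centered vectors reads $\cov_t[x,f]=\Phi\Sigma_f$. Adding $\mu\mu_f^\top=\Phi\mu_f\mu_f^\top$ gives $\E_t[xf^\top]=\Phi Q_f$. The rows of $\Phi=\beta^f$ lie in $\Ima\Sigma_f\subseteq\Ima Q_f$, so $\Phi^f=\Phi Q_fQ_f^+=\Phi$. By Theorem~\ref{thm:main}, $f$ is the vector of moment-weighted factor portfolios. \qed

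\end{document}
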